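\documentclass[a4paper,11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\KL}[2]{D\left(#1 \,\|\, #2\right)}

\begin{document}

\title{Common information for arbitrary additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two correlated strings can be delivered to two receivers by one common message and two private ones.
G\'acs and K\"orner showed that this usually requires an overhead. Razenshteyn bounded the overhead from below by
a hypercontractivity parameter $\delta(\Dc)$ and applied the bound to independent bit flips.
We consider all pairs $(x, x+s)$ where $x$ is uniform in $\F_2^n$ and the noise $s$ is independent of $x$
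and has an arbitrary distribution.

Our results are the following:
\begin{itemize}
\item Up to an absolute constant factor, $\delta(\Dc)$ is the largest $\lambda$ such that, for all $j$, the noise hits
every affine subspace of codimension $j$ with probability at most $2^{-\lambda j}$;
\item For many independent copies of the pair and equal private rates, we find the least overhead at every rate, up to an
absolute constant factor: no protocol saves more than this factor over protocols that cover the noise by cosets;
\item The latter factor cannot be smaller than $2$, and no constant factor works for all cyclic groups of prime order.
\end{itemize}
The proofs use the polynomial Freiman--Ruzsa theorem. The constants that we obtain are very large.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Here is a concrete transmission problem. A sender holds a uniformly random string $x \in \F_2^n$ and a corrupted copy
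$y = x + s$. One receiver has to learn $x$, and another has to learn $y$. The sender broadcasts a message $c$ to both, and also
sends a private message $a$ to the first and $b$ to the second. Counting gives $|a| + |c| \geq n$ and $|b| + |c| \geq n$.
By how much must these bounds be exceeded?

If $s$ always lies in a known coset of a subspace $V$, they can be met: broadcast $x \bmod V$, and send the positions of
$x$ and $y$ inside their cosets privately. For other noise the sender may first look for some coset that contains $s$, and
include its name in $c$. For independent bit flips these cosets are subcubes, and it is known that Hamming balls do better.
We show that there is no noise for which balls, or any other construction, save more than a constant factor.

To be precise, let $G = \F_2^n$ with $n \geq 1$, and let $\nu$ be any distribution on $G$. Let $X$ be uniform in $G$,
let $S \sim \nu$ be independent of $X$, and put $Y = X + S$. Denote the distribution of $(X, Y)$ by $\Dc_\nu$.
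We transmit many independent copies of $(X, Y)$ with vanishing error probability, spending $\alpha$, $\beta$ and $\gamma$ bits
per copy on $a$, $b$ and $c$. The closure of the set of achievable triples is the \emph{profile} of $\Dc_\nu$. By the theorem of
Gray and Wyner~\cite{GW74}, a triple lies in the profile iff some random variable $W$ satisfies
\begin{equation}
\label{eq:gw}
\alpha \geq H(X \mid W), \qquad \beta \geq H(Y \mid W), \qquad \gamma \geq I(XY : W).
\end{equation}

\begin{definition}
For $0 \leq \tau \leq n$, the \emph{overhead} $O_\nu(\tau)$ is the least $e$ such that $(\tau, \tau, n - \tau + e)$ lies in
the profile of $\Dc_\nu$.
\end{definition}

Formula~(\ref{eq:gw}) is a non-convex optimization, and it does not tell which features of $\nu$ make the overhead small.
G\'acs and K\"orner~\cite{GK73} described when it vanishes. Razenshteyn~\cite{R11}, using hypercontractivity as in~\cite{AG76},
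made their theorem quantitative:
\begin{equation}
\label{eq:raz}
\alpha + \beta + (2 - \delta(\Dc_\nu))\, \gamma \geq 2n.
\end{equation}
The parameter $\delta$ is recalled in Section~\ref{sec:delta}. For independent bit flips it is given by Bonami's
inequality~\cite{B70}, and Yu~\cite{Y22} has since computed the whole profile. Noise that is uniform on a Hamming sphere was
treated by Polyanskiy~\cite{P13}. For pairs uniform on the edges of a biregular graph, Matveev and Romashchenko~\cite{MR26} bound the
profile through the second eigenvalue, which is nearly sharp for expanders. In general, however, the second eigenvalue does not
determine $\delta(\Dc_\nu)$ even to within a factor $o(n)$ (see Section~\ref{sec:limits}).

The other line of earlier work is additive combinatorics. The polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and
Tao~\cite{GGMT}, together with the entropic Balog--Szemer\'edi--Gowers lemma~\cite{T10}, turns a protocol into a subspace. The loss
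is proportional to the overhead \emph{plus} $I(X : Y \mid W)$, and the second term can be far larger than the first. The classical
asymmetric Balog--Szemer\'edi--Gowers theorem~\cite[Section 2.6]{TV06} still loses a small fraction of that term.
Recent papers use the ideas of~\cite{GGMT} to find subspaces in sets of moderate doubling~\cite{CZ25}, and to show that sets which
are spread over affine subspaces mix under addition~\cite{LEE}. Subgroups are also known to be extremal in the discrete
Brascamp--Lieb inequalities~\cite{CDKSY}, which correspond to noise that is uniform on a known subspace. We know of no earlier
bound on $\delta(\Dc_\nu)$, or on $O_\nu(\tau)$, that is tight up to a constant factor for all $\nu$.

In Section~\ref{sec:cosets} we define the overhead $L_\nu(\tau)$ of coset protocols and state the main result:
$$
L_\nu(\tau)/K \leq O_\nu(\tau) \leq L_\nu(\tau)
$$
for an absolute constant $K$ and all $n$, $\nu$ and $\tau$. The rate $\tau$ is the same in all three terms.
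Section~\ref{sec:sums} develops a tool for finding a subspace that contains the steps of a random walk.
In Section~\ref{sec:delta} we determine $\delta(\Dc_\nu)$ up to a constant factor; the proof of one lemma is postponed to the
Appendix. Section~\ref{sec:profile} combines these results into the lower bound on the profile.
Section~\ref{sec:limits} gives examples that limit further improvement.

\section{Profile and cosets that contain the noise}
\label{sec:cosets}

Logarithms are binary, and random variables take finitely many values. We write $\KL{S \mid Z}{\nu}$ for the average
Kullback--Leibler divergence of the conditional distribution of $S$ from $\nu$, so that
$\KL{S \mid Z}{\nu} = \KL{S}{\nu} + I(S : Z)$. For $X$ with values in $G$, put $J(X \mid Z) = \dim G - H(X \mid Z)$.
A \emph{coset} is an affine subspace, and its \emph{direction} is the parallel linear subspace.

\begin{definition}
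Let $S \sim \nu$. Then $L_\nu(\tau)$ is the minimum of $I(S : C)$ over all random cosets $C$ such that $S \in C$ always and
$\E \dim C \leq \tau$.
\end{definition}

This is an ordinary rate-distortion function, so it is convex and non-increasing. For $0 \leq \tau \leq n$ the minimum is attained
with $\E \dim C = \tau$, because replacing $C$ by $G$ according to an independent coin does not increase $I(S : C)$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $K$ such that the following holds for every $n$ and every distribution $\nu$ on $\F_2^n$.

\textup(Upper bound\textup) For $0 \leq \tau \leq n$, the triple $(\tau, \tau, n - \tau + L_\nu(\tau))$ lies in the profile of
$\Dc_\nu$.

\textup(Lower bound\textup) If $(\alpha, \beta, \gamma)$ lies in the profile of $\Dc_\nu$, then
$$
(\alpha + \gamma - n) + (\beta + \gamma - n) \geq \frac{2}{K}\, L_\nu(\min\{\alpha, \beta\}).
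$$
In particular, $L_\nu(\tau)/K \leq O_\nu(\tau) \leq L_\nu(\tau)$.
\end{theorem}

The upper bound is easy. Take an optimal $C$ with $\E \dim C = \tau$ and with $(S, C)$ independent of $X$. Let $V$ be its direction,
and put $W = (C, X \bmod V)$. Then $W$ determines $Y \bmod V$ as well, so $H(X \mid W), H(Y \mid W) \leq \tau$. Also
$I(XY : W) = I(S : C) + n - \tau$.

For the lower bound we need one deep result.

\begin{theorem}[{\cite[Theorem 1.8]{GGMT}}]
\label{thm:pfr}
Let $P, P'$ be independent and identically distributed in $\F_2^n$, and let $d = H(P + P') - H(P)$. Then there is a subspace $V$
with $H(P \bmod V) \leq 11 d$ and $\dim V \leq H(P) + 11 d$.
\end{theorem}

The cited theorem says that the Ruzsa distance from $P$ to the uniform distribution on $V$ is at most $11d/2$, that is,
$2H(P \bmod V) + \dim V - H(P) \leq 11 d$. Both of our inequalities follow, since $H(P) \leq H(P \bmod V) + \dim V$.

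We use it only through the next lemma, which is essentially the ``endgame'' of~\cite{GGMT}. The computation in its proof is the
entropic Balog--Szemer\'edi--Gowers lemma~\cite{T10}.

\begin{lemma}
\label{lem:triple}
Let $T_1 + T_2 + T_3 = 0$ in $G$ and $H(T_1 \mid Z) = H(T_2 \mid Z) = H(T_3 \mid Z)$. Put $\Delta = I(T_1 : T_3 \mid Z)$.
Then there is a subspace $V$, determined by $(Z, T_3)$, such that
$$
H(T_1 \bmod V \mid Z, T_3) \leq 33 \Delta, \qquad \E \dim V \leq H(T_1 \mid Z, T_3) + 33 \Delta.
$$
\end{lemma}
\begin{proof}
All entropies here are conditional on $Z$. Let $h = H(T_i)$. Let $(T_1', T_2')$ be a copy of $(T_1, T_2)$ that is conditionally
independent of it given $(Z, T_3)$. Put $R = T_1 + T_2' = T_1' + T_2$. By submodularity,
$$
H(R) + H(R, T_1, T_2) \leq H(R, T_1) + H(R, T_2) = H(T_1, T_2') + H(T_1', T_2) \leq 4h.
$$
Since $H(R, T_1, T_2) = H(T_3, T_1, T_1') = 3h - 2\Delta$, we get $H(R) \leq h + 2\Delta$. Hence
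$$
H(T_1 + T_1' \mid T_3) - H(T_1 \mid T_3) = H(R \mid T_3) - (h - \Delta) \leq 3\Delta.
$$
Apply Theorem~\ref{thm:pfr} to the distribution of $T_1$ for each value of $(Z, T_3)$, and average.
\qed
\end{proof}

\section{Sums of many steps}
\label{sec:sums}

Flanders~\cite{F62} observed that, over a large field, a linear space of matrices of rank at most $r$ can be brought to a form where
all non-zero entries lie in $r$ rows and $r$ columns. We need an entropy version of this. The proof conditions on a few random values
to make further values nearly independent, a device known as pinning~\cite{M08}.

\begin{lemma}
\label{lem:flanders}
Let $M \colon \F_2^k \to G$ be a random linear map, and let $h$ be the average of $H(Ma)$ over $a \in \F_2^k$. For every
$0 < \eps \leq 1$ there are a random variable $Z$ and a subspace $V$ such that $Z$ determines both $V$ and the map $M \bmod V$, and
$$
\E \dim V \leq (1 + \eps) h, \qquad I(M : Z) \leq 300 h / \eps.
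$$
\end{lemma}
\begin{proof}
Put $R = \lceil 198/\eps \rceil$ and $\eta = 66/R \leq \eps/3$. We first describe one round of the construction.

Let $a, a', a_1, a_2, \ldots$ be uniform in $\F_2^k$, independent of each other and of $M$. Put
$$
Z_r = (a_1, Ma_1, \ldots, a_r, Ma_r), \qquad h_r = H(Ma \mid Z_r, a).
$$
Then $h = h_0 \geq h_1 \geq \cdots \geq 0$, and $\Delta_r = h_r - h_{r+1}$ equals $I(Ma : Ma' \mid Z_r, a, a')$.
Choose $r < R$ with $\Delta_r + \Delta_{r+1} \leq 2h/R$.

Any two of the vectors $a$, $a + a_{r+1}$, $a_{r+1}$ are independent and uniform. So Lemma~\ref{lem:triple} applies to their images
under $M$, given $(Z_r, a, a_{r+1})$. It yields a subspace $V$ determined by $Z = (Z_{r+1}, a)$. If $\pi$ is the projection
modulo $V$, then
$$
H(\pi Ma \mid Z) \leq 33 \Delta_r, \qquad \E \dim V \leq h + 33 \Delta_r \leq (1 + \eta) h.
$$
The same subspace works for the fresh vector $a'$. Indeed, $\pi Ma' = \pi Ma + \pi M(a + a')$, and $a'$ and $a + a'$ are independent
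and uniform. Therefore
$$
H(\pi Ma' \mid Z, a') \leq H(\pi Ma \mid Z) + I(Ma' : M(a + a') \mid Z, a') \leq 33 \Delta_r + \Delta_{r+1} \leq \eta h.
$$
Also $I(M : Z) \leq h_0 + \cdots + h_r \leq Rh$.

Now repeat the round for the map $\pi M$ into $G/V$, separately for each value of $Z$ and with fresh randomness. Append the new
information to $Z$, and replace $V$ by the preimage of the new subspace. After $t$ rounds,
$$
\E \dim V \leq \frac{1 + \eta}{1 - \eta}\, h \leq (1 + \eps) h, \qquad I(M : Z) \leq \frac{Rh}{1 - \eta},
$$
and the average of $H(\pi Ma \mid Z)$ over $a$ is at most $\eta^t h$. For large $t$ we have
$H(\pi M \mid Z) \leq 2^k \eta^t h \leq h$, and we append $\pi M$ itself to $Z$. In total,
$I(M : Z) \leq (3R/2 + 1) h \leq 300 h/\eps$.
\qed
\end{proof}

\begin{lemma}
\label{lem:sums}
Let $\mathbf{S} = (S_1, \ldots, S_k)$ be random in $G^k$. Suppose that $Z_0$ determines $S_1 + \cdots + S_k$ and that
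$\KL{\mathbf{S} \mid Z_0}{\nu^{\otimes k}} \leq h$. Then for every $0 < \eps \leq 1$ there are $Z$ and a subspace $V$ such that $Z$
determines $V$ and all $S_i \bmod V$, and
$$
\E \dim V \leq (1 + \eps) h, \qquad \KL{\mathbf{S} \mid Z}{\nu^{\otimes k}} \leq 301 h / \eps.
$$
\end{lemma}
\begin{proof}
Put $Ma = \sum_i a_i S_i$. Given $Z_0$, this vector is a function of the $S_i$ with $a_i = 1$, and also a function of the $S_i$ with
$a_i = 0$. So $H(Ma \mid Z_0)$ is at most the conditional mutual information of these two tuples. Mutual information is at most the
divergence from any product distribution, hence $H(Ma \mid Z_0) \leq h$. Apply Lemma~\ref{lem:flanders} for each value of $Z_0$, and
include $Z_0$ in $Z$.
\qed
\end{proof}

We draw two consequences. Call $\nu$ \emph{$\lambda$-spread} if $\nu(F) \leq 2^{-\lambda \codim F}$ for every coset $F$.
On a space of positive dimension this forces $\lambda \leq 1$.

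\begin{corollary}
\label{cor:flat}
If $\nu$ is $\lambda$-spread and $k \lambda \geq 4816$, then the $k$-fold convolution $\nu^{*k}$ is $1/2$-spread.
\end{corollary}
\begin{proof}
The image of $\nu$ in any quotient space is again $\lambda$-spread. So it suffices to show that $\nu^{*k}(g) = 2^{-h}$ implies
$h \geq n/2$. Let $\mathbf{S}$ have the distribution $\nu^{\otimes k}$ conditioned on the sum being $g$. Its divergence from
$\nu^{\otimes k}$ is $h$. Apply Lemma~\ref{lem:sums} with $\eps = 1/4$. Given $Z$, the tuple $\mathbf{S}$ lies in a product of $k$
cosets of $V$, and this product has measure at most $2^{-k \lambda \codim V}$. Hence $k \lambda (n - 5h/4) \leq 1204 h$, which gives
$n \leq 3h/2$.
\qed
\end{proof}

From now on, a \emph{pair} $(X, Y)$ may have any distribution on $G \times G$, and $S$ denotes $X + Y$. The \emph{cost} of the
pair relative to $\nu$ is
$$
u_\nu(X, Y) = \KL{S \mid X}{\nu} + \KL{S \mid Y}{\nu}.
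$$
The \emph{walk} of the pair is the Markov chain $X_0, X_1, \ldots, X_{2k}$ in which each $(X_{2i}, X_{2i \pm 1})$ is distributed as
$(X, Y)$. Its steps $S_i = X_{i-1} + X_i$ are distributed as $S$. By the chain rule,
\begin{equation}
\label{eq:walk}
\KL{S_1, \ldots, S_{2k} \mid X_0}{\nu^{\otimes 2k}} = k\, u_\nu(X, Y).
\end{equation}

\begin{corollary}
\label{cor:small}
For every pair, with $u = I(S : X) + I(S : Y)$, there is a random coset $C \ni S$ such that
$\E \dim C \leq 4H(X) + 2u$ and $I(S : C) \leq 301 u$.
\end{corollary}
\begin{proof}
Let $\nu$ be the distribution of $S$, so that $u_\nu(X, Y) = u$. By~(\ref{eq:walk}), Lemma~\ref{lem:sums} applies to the $2k$ steps of
the walk with $Z_0 = (X_0, X_{2k})$, $h = ku + H(X)$ and $\eps = 1$. We have
$\sum_i I(S_i : Z) \leq \KL{\mathbf{S} \mid Z}{\nu^{\otimes 2k}} \leq 301 h$. So for some $i$ the coset $C = S_i + V$, which is
determined by $Z$, satisfies $I(S_i : C) \leq 301 h/(2k)$ and $\E \dim C \leq 2h$.

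If $u > 0$, take $k = \max\{1, \lceil H(X)/u \rceil\}$; then $h \leq 2ku$ and $h \leq 2H(X) + u$. If $u = 0$, let $k \to \infty$ and use
compactness.
\qed
\end{proof}

\section{Lower-bounding $\delta(\Dc_\nu)$}
\label{sec:delta}

By H\"older duality, the parameter $\delta(\Dc)$ of~\cite{R11} is the largest $\delta \leq 1$ such that
\begin{equation}
\label{eq:hc}
\E_{(x, y) \sim \Dc}\, f(x) g(y) \leq \|f\|_{2 - \delta} \|g\|_{2 - \delta}
\end{equation}
for all non-negative $f$ and $g$. For $\Dc_\nu$ the norms refer to the uniform distribution on $G$.
Let $\lambda(\nu)$ be the largest $\lambda$ for which $\nu$ is $\lambda$-spread.

\begin{theorem}
\label{thm:delta}
There is an absolute constant $K'$ such that for every $n \geq 1$ and every distribution $\nu$ on $\F_2^n$,
$$
\frac{\lambda(\nu)}{K'} \leq \delta(\Dc_\nu) \leq \frac{2 \lambda(\nu)}{1 + \lambda(\nu)}.
$$
\end{theorem}

So the coefficient $\delta(\Dc_\nu)$ in~(\ref{eq:raz}) can be read off from the probabilities of cosets, up to a constant factor.
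We prove the theorem in the following entropy form.

\begin{proposition}
\label{prop:entropy}
There is an absolute constant $K_1 \geq 1$ such that $\lambda\, J(X) \leq K_1\, u_\nu(X, Y)$ for every $\lambda$-spread $\nu$ and every pair
$(X, Y)$.
\end{proposition}

The difficulty is that $J(X)$ may be tiny compared with $n$, and then it is hidden by the error term of Theorem~\ref{thm:pfr}.
To amplify it, we take $t$ copies of $X$ and reveal their differences. Ideally this multiplies both $J(X)$ and the cost by $t$.
The next lemma says that, for a suitable $t$, any shortfall has one of two causes. Either some linear functionals of $X$ have become almost
known, or the copies are dependent.

\begin{lemma}
\label{lem:sat}
There is an absolute constant $K_0$ with the following property. Let $X_1, X_2, \ldots$ take values in $G$ and be conditionally
independent and identically distributed given $S$. Then there are a power of two $t \geq 2$ and a subspace $V$, determined by
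$\Lambda = (X_1 + X_i)_{i \leq t}$, such that
$$
\sigma := \E \codim V - 3H(X_1 \bmod V \mid \Lambda) \geq 0
\qquad \text{and} \qquad
t\, J(X_1) \leq J(X_1 \mid \Lambda) + K_0 (\sigma + \iota).
$$
Here $\iota = I(X_1 \ldots X_{t/2} : X_{t/2+1} \ldots X_t)$.
\end{lemma}

The proof is in the Appendix. We now show that both causes can be charged to the cost. Since we will condition the noise on cosets,
we allow it to be imperfectly spread. For a distribution $\mu$ define its \emph{defect}
$$
b(\mu) = \max_F \left( \log \mu(F) + \tfrac12 \codim F \right),
$$
where $F$ ranges over cosets. Taking $F = G$ shows that $b(\mu) \geq 0$, with equality iff $\mu$ is $1/2$-spread.

\begin{lemma}
\label{lem:defect}
Let $B = 6(K_0 + 1)$. Then $J(X) \leq B\, (u_\mu(X, Y) + b(\mu))$ for every $\mu$ and every pair $(X, Y)$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the supremum of $J(X) - B(u_\mu(X, Y) + b(\mu))$ over all spaces of dimension at most $n$, all $\mu$, and all pairs of finite
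cost. Then $\Psi \leq n$, and we must show that $\Psi \leq 0$. Fix one such instance, and write $u$ for its cost and $b$ for its defect.

Let $(X_i, Y_i)$ be copies of $(X, Y)$ that have the same sum $S$ and are conditionally independent given $S$. Take $t$, $\Lambda$ and $V$ from
Lemma~\ref{lem:sat}. The $Y_i$ have the same differences as the $X_i$. So $(X_1, \Lambda)$ is equivalent to $(X_1, \ldots, X_t)$, and
$(Y_1, \Lambda)$ is equivalent to $(Y_1, \ldots, Y_t)$. Conditional independence gives
$$
I(S : X_1 \ldots X_t) \leq t\, I(S : X) - \iota, \qquad I(S : Y_1 \ldots Y_t) \leq t\, I(S : Y).
$$
Therefore
\begin{equation}
\label{eq:amplified}
\KL{S \mid X_1, \Lambda}{\mu} + \KL{S \mid Y_1, \Lambda}{\mu} \leq tu - \iota.
\end{equation}

Let $\pi$ be the projection modulo $V$, and put
$$
k = \E \codim V, \qquad \eta = H(\pi X_1 \mid \Lambda), \qquad \ell = \E \log \frac{1}{\mu(S + V)}.
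$$
Condition on a value of $(\Lambda, \pi X_1, \pi Y_1)$. After translation, $(X_1, Y_1)$ becomes a pair in the space $V$. Together with $\mu$
conditioned on the coset $S + V$, it forms a new instance. Let $J'$, $u'$ and $b'$ be the average values of $J$, the cost and the defect over
these instances. Then
$$
J' \geq J(X_1 \mid \Lambda) - k, \qquad b' \leq b + \ell - k/2;
$$
the second inequality follows directly from the definition of the defect. By the chain rule, $u'$ is the left-hand side
of~(\ref{eq:amplified}) minus
$$
\KL{\pi S \mid X_1, \Lambda}{\pi \mu} + \KL{\pi S \mid Y_1, \Lambda}{\pi \mu}.
$$
The first of these terms is non-negative. The second equals $\ell - H(\pi X_1 \mid Y_1, \Lambda)$, which is at least $\ell - \eta$.
Since $\sigma = k - 3\eta \geq 0$, we obtain
$$
u' + b' \leq tu + b - \iota - (k/2 - \eta) \leq tu + b - \iota - k/6.
$$
Now use Lemma~\ref{lem:sat} and $\sigma \leq k$:
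\begin{align*}
\Psi \geq J' - B(u' + b') &\geq t J(X) - K_0 (k + \iota) - k - B(tu + b) + B(\iota + k/6) \\
&\geq t\, \bigl(J(X) - B(u + b)\bigr).
\end{align*}
As $t \geq 2$ and the instance was arbitrary, $\Psi \leq \max\{\Psi, 0\}/2$. Hence $\Psi \leq 0$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:entropy}]
We may assume that $n \geq 1$ and $0 < \lambda \leq 1$. Let $k = \lceil 2408/\lambda \rceil$ and $\mu = \nu^{*2k}$. By Corollary~\ref{cor:flat},
$b(\mu) = 0$. Consider the walk of $(X, Y)$. By~(\ref{eq:walk}) and data processing,
$\KL{X_0 + X_{2k} \mid X_0}{\mu} \leq k\, u_\nu(X, Y)$. The walk is reversible, so the same holds given $X_{2k}$.
Lemma~\ref{lem:defect} for the pair $(X_0, X_{2k})$ gives $J(X) \leq 2Bk\, u_\nu(X, Y)$, and $k \leq 2409/\lambda$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:delta}]
Write $\lambda = \lambda(\nu)$. Let $F$ be a coset of codimension $j \geq 1$ with $\nu(F) = 2^{-\lambda j}$. Substituting the indicators of $F$ and of
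its direction into~(\ref{eq:hc}) gives $2^{-j(1 + \lambda)} \leq 2^{-2j/(2 - \delta)}$. This is the upper bound.

For the lower bound we use the standard duality between norms and entropy~\cite{CC09}. Let $(X, Y)$ be a pair whose distribution has finite
divergence $d$ from $\Dc_\nu$, and let $u = u_\nu(X, Y)$. The chain rule gives $2d = J(X) + J(Y) + u$. By Proposition~\ref{prop:entropy}, applied to
both orders of the pair, $2 \lambda d \leq (2K_1 + 1) u$. So with $p = 2 - 2\lambda/(2K_1 + 1)$ we have $J(X) + J(Y) = 2d - u \leq pd$.

Given positive $f$ and $g$, choose the distribution of $(X, Y)$ proportional to $f(x) g(y) \Dc_\nu(x, y)$. Then
\begin{align*}
\log \E_{\Dc_\nu} fg &= \E \log f(X) + \E \log g(Y) - d \\
&\leq \bigl(\E \log f(X) - J(X)/p\bigr) + \bigl(\E \log g(Y) - J(Y)/p\bigr) \leq \log \|f\|_p + \log \|g\|_p,
\end{align*}
where the last step is Jensen's inequality. Non-negative $f$ and $g$ follow by continuity.
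\qed
\end{proof}

\section{The profile of an additive source}
\label{sec:profile}

Corollary~\ref{cor:small} already gives a cheap coset, but its dimension is a constant multiple of $H(X)$. This is useless when $H(X)$ is close
to $n$. With the help of Proposition~\ref{prop:entropy} we now remove the loss in dimension entirely.

\begin{theorem}
\label{thm:linear}
There is an absolute constant $K_2 \geq 1$ with the following property. For any random variables $X, Y$ in $\F_2^n$, possibly dependent, there is a
random coset $C$ that contains $S = X + Y$ and satisfies
$$
\E \dim C \leq H(X), \qquad I(S : C) \leq K_2\, \bigl(I(S : X) + I(S : Y)\bigr).
$$
\end{theorem}
\begin{proof}
Let $\tau = H(X)$ and $u = I(S : X) + I(S : Y)$, and let $\nu$ be the distribution of $S$. If $\tau = 0$, take $C = \{S\}$. If $\tau = n$, take $C = G$.
Otherwise let $-\lambda \leq 0$ be a subgradient of $L_\nu$ at $\tau$, and let $C$ attain $L_\nu(\tau)$ with $\E \dim C = \tau$. Then every random coset
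$C' \ni S$ satisfies
\begin{equation}
\label{eq:lagrange}
I(S : C) + \lambda \tau \leq I(S : C') + \lambda\, \E \dim C'.
\end{equation}
We generate $C$ from $S$, so that $C$ and $(X, Y)$ are conditionally independent given $S$. Let $V$ be the direction of $C$.

\smallskip
\emph{Step 1: the noise is spread inside $C$.}
Let $\nu_F$ be the distribution of $S$ given $C = F$. Let $F' \subset F$ be a coset with $q = \nu_F(F') > 0$. Whenever $C = F$ and $S \in F'$, replace $F$
by $F'$ with a small probability $\theta$. Write $h_2$ for the binary entropy function. Up to the common factor $\Pr[C = F]$, the information grows by at most
$$
h_2(\theta q) - q\, h_2(\theta) = \theta q \log(1/q) + O(\theta^2),
$$
and the mean dimension drops by $\theta q (\dim F - \dim F')$. So~(\ref{eq:lagrange}) forces $\log(1/q) \geq \lambda (\dim F - \dim F')$.
Thus $\nu_F$, translated to the direction of $F$, is $\lambda$-spread. Since $\tau > 0$, this also shows that $\lambda \leq 1$.

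\smallskip
\emph{Step 2: $X$ nearly fills the cosets of $V$.}
Put $\rho = \tau - H(X \mid C, X \bmod V)$. Given $C$, the values $X \bmod V$ and $Y \bmod V$ determine each other. Condition on $C = F$ and on these
values. After translation we get a pair in the space $V$, to which we apply Proposition~\ref{prop:entropy} with the distribution $\nu_F$.
The average value of $J$ is $\E \dim V - H(X \mid C, X \bmod V) = \rho$. The average cost is $I(S : X \mid C) + I(S : Y \mid C)$, which is at most $u$ by
conditional independence. Hence
\begin{equation}
\label{eq:rho}
\lambda \rho \leq K_1 u.
\end{equation}
Note also that $H(X \bmod V \mid C) \leq \rho$, because $H(X \mid C) \leq \tau$.

\smallskip
\emph{Step 3: a competing coset.}
We resample $C$ from $X$ instead of $S$, as in the copy lemma of Zhang and Yeung~\cite{ZY98}. That is, let $(X, C^*)$ be distributed as $(X, C)$, with $C^*$
and $Y$ conditionally independent given $X$. The coset $C^*$ need not contain $S$, but it reveals little about $S$:
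$$
I(S : C^*) + I(S : X \mid C^*) = I(S : X) \leq u.
$$
Given $S$, the variables $X$ and $Y$ determine each other. Hence $H(Y) - H(X) = I(S : Y) - I(S : X)$, and the same identity holds given $C^*$. Using also
$I(X : C^*) = I(X : C) \leq I(S : X)$, we get
$$
I(S : Y \mid C^*) \leq I(S : X \mid C^*) + H(Y) - H(X) + I(X : C^*) \leq u.
$$

Let $\pi$ be the projection modulo the direction of $C^*$. Then $H(\pi X \mid C^*) \leq \rho$, and
$I(\pi S : \pi X \mid C^*) + I(\pi S : \pi Y \mid C^*) \leq 2u$.
For each value of $C^*$ apply Corollary~\ref{cor:small} to the pair $(\pi X, \pi Y)$. Generate the resulting coset from $(\pi S, C^*)$, and let $C'$ be its
preimage in $G$. Then $S \in C'$, and
$$
\E \dim C' \leq \tau + 4\rho + 4u, \qquad I(S : C') \leq I(S : C^*) + 602 u \leq 603 u.
$$
Substituting this into~(\ref{eq:lagrange}) and using~(\ref{eq:rho}) and $\lambda \leq 1$, we conclude that $I(S : C) \leq (607 + 4K_1) u$.
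\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}]
Let $(X, Y) \sim \Dc_\nu$, let $W$ satisfy~(\ref{eq:gw}), and assume by symmetry that $\alpha \leq \beta$. Since $S$ is independent of $X$,
$$
I(S : XW) = I(XY : W) - I(X : W) \leq \alpha + \gamma - n.
$$
Likewise $I(S : YW) \leq \beta + \gamma - n$. Apply Theorem~\ref{thm:linear} for each value of $W$. This gives a random coset $C \ni S$ with
$\E \dim C \leq H(X \mid W) \leq \alpha$ and
$$
I(S : C) \leq I(S : W) + K_2 \bigl(I(S : X \mid W) + I(S : Y \mid W)\bigr) \leq K_2 \bigl(I(S : XW) + I(S : YW)\bigr).
$$
So the theorem holds with $K = 2K_2$.
\qed
\end{proof}

\textbf{Remark.} The lower bound also holds for the combinatorial profile of~\cite{R11}, where a single edge of the graph
$\{(x, y) \mid x + y \in \operatorname{supp} \nu\}$ is transmitted without error: take $W$ to be the common message. The matching upper bound uses many copies.

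\section{Limits of further improvement}
\label{sec:limits}

\subsection*{The constant is at least $2$}

Let $n = 1$ and $\nu(1) = \eps$. Fix $0 < p < 1/2$, put $\tau = h_2(p)$, and let $\eps \to 0$. A random coset carries uncertainty about $S$ only when it equals
$\F_2$, and this happens with probability at most $\tau$. By concavity,
$$
L_\nu(\tau) \geq h_2(\eps) - \tau\, h_2(\eps/\tau) = \eps \log(1/\tau) + o(\eps).
$$
Now take the usual Hamming-ball protocol. Let $W$ be a uniform bit, and let $(X + W, Y + W)$ be independent of $W$ and take the values $01$, $10$, $11$ with
probabilities $\eps/2$, $\eps/2$, $p - \eps/2$. Then $(X, Y) \sim \Dc_\nu$ and $H(X \mid W) = H(Y \mid W) = \tau$. Therefore
$$
O_\nu(\tau) \leq I(S : X + W) = \eps \left( \frac12 \log \frac{1}{p(1 - p)} - 1 \right) + o(\eps).
$$
The ratio of the two coefficients of $\eps$ tends to $2$ as $p \to 0$. So Theorem~\ref{thm:main} fails for every $K < 2$.

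\subsection*{Large cyclic groups}

Replace $G$ by $\Z_p$ with $p$ prime, and dimension by the logarithm of size. Let $S$ be uniform on $\{0, 1\}$, and put $m = \lfloor \sqrt{p} \rfloor$ and
$\tau = \log m$. The only cosets are points and $\Z_p$, so $L_\nu(\tau) \geq 1 - \tau/\log p \geq 1/2$.

On the other hand, let $W = X - R$, where $R$ is independent and uniform on $\{0, \ldots, m - 2\}$. Then $H(X \mid W), H(Y \mid W) \leq \tau$ and
$I(XY : W) = \log p - \log(m - 1)$. The overhead is at most $\log \frac{m}{m-1}$, which tends to $0$. So no constant works for all $p$.

\subsection*{Eigenvalues do not suffice}

Let $\nu_1$ flip each bit independently with probability $1/4$. Let $\nu_2$ be $0$ with probability $1/2$ and uniform otherwise. For both, the largest
non-trivial Fourier coefficient is $1/2$. But $\lambda(\nu_1) = \log(4/3)$, while $\lambda(\nu_2) \leq 1/n$. By Theorem~\ref{thm:delta}, the two values of $\delta$
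differ by a factor $\Omega(n)$.

\medskip
We have not determined the best value of $K$. We also leave open whether coset protocols are within a constant factor of optimal for a single copy of the
source, and whether Theorems~\ref{thm:main} and~\ref{thm:delta} hold over $\F_p^n$ with constants that depend on $p$.

\appendix

\section{Proof of Lemma~\ref{lem:sat}}

We apply Ar{\i}kan's polarization transform~\cite{A09} to the samples $X_i$. Its two operations are also the sums and fibres of~\cite{GGMT}. The idea is that
exchanging the order of the two operations changes the entropy by a constant factor, unless a subspace appears.

\subsection*{Notation}

For $m \geq 1$ let $\Lambda_m = (X_1 + X_i)_{i \leq 2^m}$, and let $\iota_m$ be the mutual information between the two halves of $(X_1, \ldots, X_{2^m})$.
Let $\sigma_m$ be the maximum of
$$
\E \codim V - 3H(X_1 \bmod V \mid \Lambda_m)
$$
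over subspaces $V$ determined by $\Lambda_m$. Put $\gamma_m = \sigma_m + \iota_m$. We have $0 \leq \sigma_m \leq n$ and $0 \leq \iota_m \leq H(S)$, so the
sequence $\gamma_m$ is bounded.

The function $\phi(t) = I(S : X_1 \ldots X_t)$ is concave. Two disjoint sets of $t$ and $t'$ samples have mutual information
$\phi(t) + \phi(t') - \phi(t + t')$. Hence, however the first $2^m$ samples are split in two parts, the mutual information of the parts is at most $\iota_m$.

For each word $w$ over $\{-, +\}$ we define linear functions $P^w$ and $Z^w$ of the first $2^{|w|}$ samples. For the empty word, $P^w = X_1$ and $Z^w$ is trivial.
Let $(P, Z) = (P^w, Z^w)$, and let $(\tilde P, \tilde Z)$ be the same functions of the next $2^{|w|}$ samples. Put
$$
P^{w-} = P + \tilde P, \quad Z^{w-} = (Z, \tilde Z), \qquad\qquad P^{w+} = P, \quad Z^{w+} = (Z, \tilde Z, P + \tilde P).
$$
Write $J(w) = J(P^w \mid Z^w)$. For the word $+^m$ consisting of $m$ pluses, $J(+^m) = J(X_1 \mid \Lambda_m)$.

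We have $J(w-) + J(w+) = 2n - H(P, \tilde P \mid Z, \tilde Z)$, and this entropy lies between $2H(P \mid Z) - \iota_{|w|+1}$ and $2H(P \mid Z)$. Since also
$J(w+) \geq J(w)$, we get
\begin{equation}
\label{eq:mart}
2J(w) \leq J(w-) + J(w+) \leq 2J(w) + \gamma_{|w|+1}, \qquad J(w-) \leq J(w) + \gamma_{|w|+1}.
\end{equation}

\subsection*{Exchanging the two operations}

We first claim the following. If a word $v$ has length $m \geq 1$ and $V$ is determined by $Z^v$, then $V$ is determined by $\Lambda_m$, and the projection $\pi$
modulo $V$ satisfies
\begin{equation}
\label{eq:degrade}
H(\pi X_1 \mid \Lambda_m) \leq H(\pi P^v \mid Z^v) + \iota_m.
\end{equation}

By induction on $|v|$, adding a vector $g$ to all samples does not change $Z^v$. Again by induction, there is a non-empty set $A$ of samples such that adding $g$ to the
samples in $A$ adds $g$ to $P^v$ and does not change $Z^v$. (For a minus, keep the set in the first half. For a plus, take the union of the sets in both halves.)

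Let $A'$ be the complement of $A$, let $\Lambda_A$ and $\Lambda_{A'}$ be the differences within each set, and fix $j \in A$. The two invariances show that $Z^v$ is a function of
$(\Lambda_A, \Lambda_{A'})$, and that $P^v + X_j$ is a function of $(\Lambda_A, X_{A'})$. Therefore
$$
H(\pi P^v \mid Z^v) \geq H(\pi X_j \mid \Lambda_A, X_{A'}) \geq H(\pi X_j \mid \Lambda_A, \Lambda_{A'}) - I(X_A : X_{A'}) \geq H(\pi X_1 \mid \Lambda_m) - \iota_m,
$$
which proves the claim.

Now fix $w$, and let $(P_i, Z_i)$, $1 \leq i \leq 4$, be the functions $(P^w, Z^w)$ of four consecutive blocks of samples. The variable $Z^{w-+}$ consists of the four $Z_i$ and
$P_1 + P_2 + P_3 + P_4$. Put
$$
T_1 = P_1 + P_3, \qquad T_2 = P_2 + P_3, \qquad T_3 = P_1 + P_2.
$$
The blocks are exchangeable, so $H(T_i \mid Z^{w-+}) = n - J(w{-}{+})$ for each $i$. Moreover $T_1 = P^{w+-}$, and $(Z^{w-+}, T_3)$ is equivalent to $Z^{w+-}$. Thus
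Lemma~\ref{lem:triple} applies with $\Delta = J(w{+}{-}) - J(w{-}{+})$. Its subspace satisfies $\E \codim V \geq J(w{+}{-}) - 33\Delta$, and with~(\ref{eq:degrade}) we get
$$
\sigma_{|w|+2} \geq J(w{+}{-}) - 132 \Delta - 3 \iota_{|w|+2}.
$$
With $\kappa = 1/132$, this gives $J(w{-}{+}) \leq (1 - \kappa) J(w{+}{-}) + \gamma_{|w|+2}$. Write $x(w) = J(w-)$. The first inequality of~(\ref{eq:mart}) for the word $w-$ now yields
\begin{equation}
\label{eq:rec}
2x(w) \leq x(w-) + (1 - \kappa)\, x(w+) + \gamma_{|w|+2}.
\end{equation}

\subsection*{Removing the term $x(w-)$}

Choose an integer $l$ with $(1 - \kappa)^l \leq \kappa/2$, and then $r$ with $2^{-r} \sum_{p < l} \binom{r}{p} 2^p \leq \kappa/2$. Both are absolute constants. For a word $w$ let
$\Gamma = \max_{1 \leq j \leq r+1} \gamma_{|w|+j}$, and let $p(v)$ be the number of pluses in a word $v$. Iterating~(\ref{eq:rec}) $r$ times and using $x(wv) \leq J(wv) + \Gamma$, we obtain
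$$
x(w) \leq 2^{-r} \sum_{|v| = r} (1 - \kappa)^{p(v)} J(wv) + (r + 1) \Gamma.
$$
By~(\ref{eq:mart}),
$$
2^{-r} \sum_{|v| = r} J(wv) \leq J(w) + r\Gamma \qquad \text{and} \qquad J(wv) \leq 2^{p(v)} (J(w) + r\Gamma).
$$
Use the first bound for the words with $p(v) \geq l$, and the second for the others. This gives
$$
x(w) \leq \kappa J(w) + (2r + 1) \Gamma.
$$
Apply this inequality to the word $w-$, for which $J(w-) = x(w)$, and substitute it into~(\ref{eq:rec}):
\begin{equation}
\label{eq:rec2}
(2 - \kappa)\, x(w) \leq (1 - \kappa)\, x(w+) + (2r + 2) \max_{1 \leq j \leq r+2} \gamma_{|w|+j}.
\end{equation}

\subsection*{Choosing the number of samples}

Put $e_m = 2^{-m} x(+^m)$ and $g_m = 2^{-m} \gamma_m$. Since $\frac{1 - \kappa}{2 - \kappa} \leq \frac{1 - \kappa/2}{2}$, inequality~(\ref{eq:rec2}) gives
$$
e_m \leq (1 - \kappa/2)\, e_{m+1} + K_3 \max_{1 \leq j \leq r+2} g_{m+j} \qquad (m \geq 0),
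$$
where $K_3 = (2r + 2) 2^{r+2}$. Let $q = 1 - \kappa/4$, and choose $M \geq 1$ that maximizes $q^M g_M$. Such $M$ exists because $\gamma_m$ is bounded. Then
$g_m \leq q^{M-m} g_M$ for all $m \geq 1$. Since $e_m \to 0$ and $1 - \kappa/2 < q$, iteration gives
$$
e_m \leq K_3 \sum_{i \geq 0} (1 - \kappa/2)^i\, q^{M - m - i - r - 2}\, g_M \leq K_4\, q^{M-m} g_M
$$
for an absolute constant $K_4$.

Finally, (\ref{eq:mart}) gives $2^{-m-1} J(+^{m+1}) \geq 2^{-m} J(+^m) - e_m/2$. Summing over $0 \leq m < M$, we get
$$
2^{-M} J(X_1 \mid \Lambda_M) \geq J(X_1) - \frac12 \sum_{m < M} e_m \geq J(X_1) - K_0\, g_M, \qquad K_0 = \frac{K_4}{2(1 - q)}.
$$
This is the statement of Lemma~\ref{lem:sat}, with $t = 2^M$ and a subspace $V$ that attains $\sigma_M$.
\qed

\end{document}
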